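# The number of queries needed to learn languages from positive data

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Kinber proposed measuring the difficulty of a class of languages by the number of queries that a learner must ask while reading positive data. We study this number for arbitrary countable classes and learners that need not be computable.

For subset queries, equivalence queries and tests of conjectures, each with arbitrary or least counterexamples, the number equals an explicit dimension built on Angluin's tell-tale condition. The same holds for equivalence queries without counterexamples.

For subset queries without counterexamples, no such characterization exists. Learnability with two of them is complete analytic, and no Borel condition distinguishes the classes that need at most two from those that need unboundedly many. There is even an indexed class of finite and cofinite languages for which two subset queries suffice, but without counterexamples no hyperarithmetical learner achieves any bound. With counterexamples, a computable learner needs only two.

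## 1. Introduction

In Gold's model [7], a learner reads an enumeration of a language and must eventually settle on a correct conjecture. Angluin [1] found the obstacle to such learning. Computability aside, a countable class is learnable exactly when each of its languages has a finite *tell-tale*.

Jain and Kinber [9] allowed the learner, in addition, a bounded number of the queries introduced in [2]. They considered subset, equivalence and superset queries, as well as subset tests of the learner's own conjectures. A negative reply may carry an arbitrary counterexample, the least counterexample, or none. This gives twelve modes of feedback. They separated the modes and their levels by constructing particular classes, proposed the number of queries as a complexity measure, and suggested studying it for indexed classes.

Their work leaves open what property of a class this number measures. The adversary arguments behind their main hierarchies (Theorems 19, 26, 33 and 36 of [9]) do not use the computability of the learner, which suggests that the property is combinatorial. We therefore ask for an analogue of Angluin's theorem for $n$ queries and arbitrary learners. We settle the question for all twelve modes.

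- In seven modes, the number of queries equals an explicit dimension, which also yields an optimal learner (Theorems 10 and 14).
- In the three superset modes, the number is always $0$ or $\infty$ (Proposition 7).
- In the two remaining modes, subset queries and tests of conjectures without counterexamples, no Borel condition on the class determines the number (Theorem 16 and Corollary 19).

The division has a simple cause. Call a subset query safe if every negative reply to it leaves an easier problem. With counterexamples, there is always a largest safe query. Without them, finding a useful safe query can be as hard as finding a path through an infinitely branching tree.

The closest earlier results are Angluin's theorem, which is the case of no queries, and Littlestone's dimension [14], which governs equivalence queries without a text. Our choice of equivalence query is that of Littlestone's standard optimal algorithm. Charikar, Pabbaraju and Tewari [6] iterate Angluin's condition to characterize learning with lists of conjectures. That is a different measure: the class in Proposition 55 of [9] is a union of two learnable classes, yet needs unboundedly many equivalence queries. Mansouri, Pour, Velegkas and Zilles [15] characterize forms of language generation with unlimited membership queries. Beros [5] located computable learnability from text in the arithmetical hierarchy. We know of no earlier characterization for a text together with $n\ge1$ queries of the kinds considered here.

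Section 2 fixes notation and Section 3 defines the modes. Section 4 characterizes learning with queries, and Section 5 does the same for counterexamples to conjectures. Section 6 proves the impossibility result. Section 7 returns to computable learners. There we show that, in four of the query modes, the dimension is exact for computable learners of automatic classes. We also bound the growth of the number of queries when no uniform bound exists.

## 2. Notation and preliminaries

Recursion-theoretic notation follows [16]. In particular, $W_e$ is the r.e. set with grammar $e$. A *language* is a subset of $N=\{0,1,\dots\}$, and a *class* is a countable set of languages. FINITE is the class of finite languages.

A *presentation* of a class is a list $(L_i)_{i\in N}$ of its members, with repetitions allowed. We regard it as a point of $2^{N\times N}$. A class is *indexed* if it has a recursive presentation.

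For a class $\mathcal L$, a set $P$ and a number $x$, put
$$\mathcal L[P]=\{L\in\mathcal L: P\subseteq L\},\qquad \mathcal L[x]=\mathcal L[\{x\}],\qquad \mathcal L[\neg x]=\mathcal L-\mathcal L[x].$$
For a binary string $\rho$, the class $\mathcal L[\rho]$ consists of the members whose characteristic sequence begins with $\rho$.

A *text* for $L$ is an infinite sequence of numbers and pause symbols in which exactly the elements of $L$ occur. A learner *identifies* $L$ from text if, on every text for $L$, almost all of its conjectures equal $L$.

**Definition 1.** A *tell-tale* of $L$ in $\mathcal L$ is a finite $D\subseteq L$ such that no $L'\in\mathcal L$ satisfies $D\subseteq L'\subsetneq L$. The *core* of $\mathcal L$, written $\operatorname{core}(\mathcal L)$, consists of the members that have no tell-tale in $\mathcal L$.

**Theorem 2** ([1], non-effective form). *A class can be identified from text by some learner if and only if its core is empty.*

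**Proposition 3.** *For every finite set $P$, number $x$ and language $K$,*
$$\operatorname{core}(\mathcal L[P])=\operatorname{core}(\mathcal L)[P],\qquad \operatorname{core}(\mathcal L[\neg x])=\operatorname{core}(\mathcal L)[\neg x],$$
$$\operatorname{core}(\mathcal L-\{K\})=\operatorname{core}(\mathcal L)-\{K\}.$$

**Proof.** A tell-tale in $\mathcal L$ remains one in a subclass. Conversely, let $D$ be a tell-tale of $L$ in one of the three subclasses. In the first case, $D\cup P$ is a tell-tale in $\mathcal L$. In the second, $D$ itself is one. In the third, add to $D$ an element of $L-K$ if $K\subsetneq L$. □

## 3. Learning with queries

Unless stated otherwise, a learner is an arbitrary function of the interaction so far, and its queries and conjectures are subsets of $N$. For such learners there is no difference between **Ex** and **Bc** convergence.

Let $L$ be the target. The *counterexamples* to a subset, superset or equivalence query $Q$ are the elements of $Q-L$, $L-Q$ or $Q\mathbin\Delta L$, respectively. If there are none, the teacher replies "yes". Otherwise the reply is

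- an arbitrary counterexample, in the modes **SubQ**, **SupQ** and **EquQ**;
- the least counterexample, in the modes **LSubQ**, **LSupQ** and **LEquQ**;
- just "no", in the *restricted* modes **ResSubQ**, **ResSupQ** and **ResEquQ**.

**Definition 4** (after [9]). Let $X$ be one of these nine modes. In each round the learner reads one entry of the text, may ask one query, and outputs a conjecture. The *complexity* $q_X(\mathcal L)$ is the least $n$ such that some learner with at most $n$ queries identifies every $L\in\mathcal L$, on every text and for all correct replies. It is $\infty$ if there is no such $n$.

**Definition 5** (after [9]). In the modes **NC**, **LNC** and **ResNC**, every conjecture is treated as a subset query until $n$ negative replies have been given. After that there are no replies. The negative replies are as in **SubQ**, **LSubQ** and **ResSubQ**, respectively. The complexity $q_X(\mathcal L)$ is the least $n$ for which some learner identifies $\mathcal L$, or $\infty$.

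A reply *leaves* in a class $\mathcal K$ those members for which it is correct. We use the following facts without comment.

- Complexity does not increase on passing to a subclass.
- A learner may hand over to another learner, replaying the text to it from the beginning.
- Suppose that every member of $\mathcal K$ contains the data of a finite run and agrees with its replies. Then the continuation of a successful learner after this run identifies $\mathcal K$ with the remaining budget. Indeed, prefixing those data to a text for a member of $\mathcal K$ gives another text for it.

## 4. Characterization of the number of queries

The first lemma determines when a learner has to ask.

**Lemma 6.** *Let $X$ be one of the nine query modes and let $n\ge1$. Then $q_X(\mathcal L)\le n$ if and only if every $L\in\operatorname{core}(\mathcal L)$ has a finite subset $D$ with the following property: for some query $Q$, every reply to $Q$ leaves in $\mathcal L[D]$ a class of complexity less than $n$.*

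**Proof.** Let $\mathbf M$ identify $\mathcal L$ with $n$ queries, and let $L$ be in the core. If $\mathbf M$ asked nothing on any finite sequence of data from $L$, it would identify $\{L'\in\mathcal L:L'\subseteq L\}$ from text alone. Theorem 2 would then give $L$ a tell-tale. So $\mathbf M$ asks a first query $Q$ on some such sequence. Let $D$ be the set of numbers in that sequence. After any reply, $\mathbf M$ identifies the class left in $\mathcal L[D]$ with $n-1$ further queries.

Conversely, call a finite set a *trigger* if it has the stated property. Until a trigger has appeared in the text, run a text learner for $\mathcal L-\operatorname{core}(\mathcal L)$, which exists by Theorem 2. When a trigger appears, ask its query and hand over to a learner for the class that is left. If no trigger ever appears, the target is outside the core, and the text learner succeeds. □

**Proposition 7.** *In the three superset modes, $q_X(\mathcal L)$ is $0$ if the core is empty and $\infty$ otherwise.*

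**Proof.** Suppose that some class has finite positive complexity, and choose $\mathcal L$ with the least such complexity $n$. Take $L$ in its core, and $D,Q$ as in Lemma 6. Let $D'$ be $D$ together with the least element of $L-Q$, if there is one. A single reply to $Q$ is correct for all languages between $D'$ and $L$. Hence $L$ is in the core of the class left by that reply. This class has positive complexity less than $n$, a contradiction. □

Lemma 6 is not yet a characterization, because it quantifies over all possible queries. The next lemma removes this quantifier for subset queries with counterexamples.

**Lemma 8.** *Fix a family of "easy" classes that contains the empty class and is closed under subclasses. Call a subset query safe for $\mathcal K$ if every negative reply to it leaves an easy class in $\mathcal K$. With arbitrary or least counterexamples, there is a largest safe query $S=S(\mathcal K)$. It is given, respectively, by*
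$$x\in S\iff \mathcal K[\neg x]\text{ is easy},\tag{1}$$
$$x\in S\iff \mathcal K[S\cap[0,x)][\neg x]\text{ is easy}.\tag{2}$$
*Moreover, $\bigcap\mathcal K\subseteq S(\mathcal K)$, and $\mathcal K'\subseteq\mathcal K$ implies $S(\mathcal K)\subseteq S(\mathcal K')$.*

**Proof.** An arbitrary counterexample $x\in Q$ leaves $\mathcal K[\neg x]$, whatever $Q$ is. This gives (1).

A least counterexample $x\in Q$ leaves $\mathcal K[Q\cap[0,x)][\neg x]$. So the set $S$ defined recursively by (2) is safe. Let $Q$ be any safe query, and assume inductively that $Q\cap[0,x)\subseteq S$. If $x\in Q$, the class in (2) is contained in the easy class $\mathcal K[Q\cap[0,x)][\neg x]$, and so $x\in S$. Thus $Q\subseteq S$.

Finally, $\bigcap\mathcal K$ is safe for $\mathcal K$, and a query that is safe for $\mathcal K$ is safe for its subclasses. □

We can now define the dimensions. Intuitively, a class is hard if it has a language without a tell-tale such that no finite sample of this language lets a query make progress.

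**Definition 9.** Let $X$ be one of the five modes in the table below. We define *$n$-hard* classes by induction on $n\ge1$.

(a) A class is $1$-hard if its core is nonempty.

(b) A nonempty class $\mathcal K$ is *$n$-resistant* if it satisfies the condition for $X$ in the table. In (1) and (2), "easy" now means "not $n$-hard".

| Mode | Condition |
|---|---|
| **EquQ** | $\mathcal K[x]$ and $\mathcal K[\neg x]$ are both $n$-hard for some $x$ |
| **LEquQ** | $\mathcal K[\rho0]$ and $\mathcal K[\rho1]$ are both $n$-hard for some binary string $\rho$ |
| **ResEquQ** | $\mathcal K-\{K\}$ is $n$-hard for every $K\in\mathcal K$ |
| **SubQ** | $\mathcal K[S]$ is $n$-hard, for $S$ given by (1) |
| **LSubQ** | $\mathcal K[S]$ is $n$-hard, for $S$ given by (2) |

(c) A class $\mathcal L$ is $(n+1)$-hard if there is $L\in\operatorname{core}(\mathcal L)$ such that $\mathcal L[D]$ is $n$-resistant for every finite $D\subseteq L$.

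Let $\dim_X(\mathcal L)$ be the supremum of the $n$ for which $\mathcal L$ is $n$-hard, or $0$ if there are none.

**Theorem 10.** *In each of these five modes, $q_X(\mathcal L)=\dim_X(\mathcal L)$ for every class $\mathcal L$.*

**Proof.** We show by induction that a class is $n$-hard exactly when its complexity is at least $n$. For $n=1$ this is Theorem 2.

Assume it for $n$. Call a class *hard* if it is $n$-hard, and *easy* otherwise. The easy classes are closed under subclasses and include all classes with at most one member. By Lemma 6, it suffices to prove that a nonempty class $\mathcal K$ is $n$-resistant exactly when every query has a reply that leaves a hard class. The reply "yes" to an equivalence query always leaves an easy class.

*Mode* **EquQ**. The counterexample $x$ leaves $\mathcal K[\neg x]$ if $x\in Q$, and $\mathcal K[x]$ if $x\notin Q$. If both classes are hard, this reply works against every query. If there is no such $x$, then every reply to $Q=\{x:\mathcal K[x]\text{ is hard}\}$ leaves an easy class.

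*Mode* **LEquQ**. Call a string $\rho$ hard if $\mathcal K[\rho]$ is hard. Prefixes of hard strings are hard. The negative replies to $Q$ leave exactly the classes $\mathcal K[\tau]$, where $\tau$ differs from the characteristic sequence of $Q$ in its last position only.

If $\rho0$ and $\rho1$ are hard, one of them departs from that sequence. Its prefix ending at the first departure is a hard string $\tau$ as required. If there is no such $\rho$, the hard strings form a chain. Let $Q$ consist of the positions at which some hard string has a $1$. All hard strings are then prefixes of the characteristic sequence of $Q$, so every reply leaves an easy class.

*Mode* **ResEquQ**. The reply "no" leaves $\mathcal K-\{Q\}$. A query outside $\mathcal K$ is therefore no better than a query in $\mathcal K$, and the equivalence follows.

*Modes* **SubQ** *and* **LSubQ**. All replies to $Q$ leave easy classes exactly when $Q$ is safe and $\mathcal K[Q]$ is easy. By Lemma 8, $S$ is safe, and $\mathcal K[S]\subseteq\mathcal K[Q]$ for every safe $Q$. Hence such a query exists exactly when $\mathcal K[S]$ is easy. □

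For equivalence queries the result takes a simpler form. For a class $\mathcal N$, let $d(\mathcal N)\ge1$ mean that $\mathcal N\ne\emptyset$. Let $d(\mathcal N)\ge n+1$ mean that
$$(\exists L\in\mathcal N)(\forall\text{ finite }D\subseteq L)(\exists x)\ \big[\,d(\mathcal N[D][x])\ge n\ \text{ and }\ d(\mathcal N[D][\neg x])\ge n\,\big].$$

**Corollary 11.** *In the three equivalence modes, the complexity of a class depends only on its core. In particular,*
$$q_{\mathbf{EquQ}}(\mathcal L)=d(\operatorname{core}(\mathcal L)).$$
*For a nonempty core, this is at most one more than the Littlestone dimension of the core.*

**Proof.** By Proposition 3, taking the core commutes with every operation used in the first three rows of the table. Induction on $n$ gives the first two assertions. If $L$ and $D$ are omitted from the recursion for $d$, the value can only grow, and the recursion becomes that for one plus the Littlestone dimension. □

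**Corollary 12.** *Let $\mathcal N=\operatorname{core}(\mathcal L)$.*

(a) *One equivalence query suffices for $\mathcal L$ if and only if each member of $\mathcal N$ has a finite subset contained in no other member of $\mathcal N$.*

(b) *One subset query suffices for $\mathcal L$ if and only if each member of $\mathcal N$ has a finite subset $D$ such that $\mathcal L\big[\bigcap\mathcal N[D]\big]$ has empty core.*

**Proof.** Part (a) restates $d(\mathcal N)\le1$. For (b), Proposition 3 shows that for $n=1$ and $\mathcal K=\mathcal L[D]$, the set (1) is $\bigcap\mathcal N[D]$. □

For example, let $\mathcal C$ be a class of infinite languages that is identifiable from text. By (b), one subset query suffices for $\mathcal C\cup\mathrm{FINITE}$ exactly when every $L\in\mathcal C$ has a finite subset $D$ with $\bigcap\mathcal C[D]$ infinite. This is the condition that characterizes certifiable generation in [15].

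## 5. Learning with negative counterexamples to conjectures

In these modes positive replies cost nothing. The learner can therefore ask the largest safe query repeatedly, enlarging it after each "yes". The only danger is that this process never reaches the target.

**Definition 13.** Let $X$ be **NC** or **LNC**. A class is $1$-hard if its core is nonempty. Given the $n$-hard classes, let "easy" mean "not $n$-hard", and put
$$\Gamma(P)=S(\mathcal L[P]),$$
using (1) for **NC** and (2) for **LNC**. The class $\mathcal L$ is $(n+1)$-hard if some $L\in\mathcal L$ satisfies
$$\Gamma^t(D)\subsetneq L\qquad\text{for all finite }D\subseteq L\text{ and all }t\in N.\tag{3}$$
Define $\dim_X$ from hardness as before.

**Theorem 14.** *For $X\in\{\mathbf{NC},\mathbf{LNC}\}$, $q_X(\mathcal L)=\dim_X(\mathcal L)$ for every class $\mathcal L$.*

**Proof.** We again prove that being $n$-hard is equivalent to having complexity at least $n$. The case $n=1$ is Theorem 2. Assume the equivalence for $n$. By Lemma 8, $\Gamma$ is monotone and $P\subseteq\Gamma(P)$. In a run, write $D_t$ for the data read up to and including round $t$, and $C_t$ for the conjecture of that round.

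Suppose that $L$ satisfies (3) and that $\mathbf M$ identifies $\mathcal L$ with $n$ negative replies. Run $\mathbf M$ on a text for $L$. We claim that $C_t\subseteq\Gamma^{t+1}(D_t)$ for all $t\geq 0$.

Assume this for the earlier rounds, and put $P=\Gamma^t(D_t)$. Then $P\subseteq L$, and $P$ contains $D_t$ and all earlier conjectures. So all earlier replies were "yes", and the run so far is consistent with every member of $\mathcal L[P]$. After any negative reply to $C_t$, the learner identifies the class left in $\mathcal L[P]$ with $n-1$ further negative replies. Thus $C_t$ is safe for $\mathcal L[P]$, and Lemma 8 gives $C_t\subseteq\Gamma(P)$. This proves the claim. By (3), no conjecture equals $L$, a contradiction.

Conversely, suppose that no member of $\mathcal L$ satisfies (3). Put $C_{-1}=\emptyset$, and until the first negative reply conjecture
$$C_t=\Gamma(C_{t-1}\cup D_t).$$
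The target lies in $\mathcal L[C_{t-1}\cup D_t]$, and $C_t$ is safe for this class. So the first negative reply leaves a class of complexity less than $n$, and we hand over to a learner for it.

If there is no negative reply, the sets $C_t$ form an increasing sequence of subsets of the target $L$. Choose a finite $D\subseteq L$ and $s$ such that $\Gamma^s(D)$ is not a proper subset of $L$. For all large $t$ we have $\Gamma^s(D)\subseteq C_t\subseteq L$, and hence $C_t=L$. □

**Corollary 15.** *In the ten modes other than* **ResSubQ** *and* **ResNC**, *and for every $n$, the presentations of the classes with $q_X\le n$ form a Borel set.*

**Proof.** Describe a subclass by its set of indices. Definitions 1, 9 and 13 quantify only over numbers, finite objects and indices. By induction on $n$, hardness is a Borel property of the presentation and the index set, and the sets $S$ and $\Gamma^t(D)$ are Borel functions of them. Now apply Proposition 7 and Theorems 10 and 14. □

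## 6. Queries with counterexamples versus restricted queries

We now show that the quantifier over queries cannot be removed in the two remaining modes. A *tree* is a set of finite sequences of numbers that is closed under prefixes, and a *path* is an infinite branch. A learner *computable in* $Z$ may pose any $Z$-r.e. query, by means of an index.

**Theorem 16.** *To every tree $T$ one can assign a class $\mathcal L_T$ of finite and cofinite languages, with a presentation uniformly recursive in $T$, such that the following hold.*

(a) *A learner computable in $T$ identifies $\mathcal L_T$ with two subset queries and arbitrary counterexamples.*

(b) *If $g$ is a path of $T$, a learner computable in $T$ and $g$ identifies $\mathcal L_T$ with two restricted subset queries. In this case also $q_{\mathbf{ResNC}}(\mathcal L_T)\le2$.*

(c) *If a learner identifies $\mathcal L_T$ with a bounded number of restricted subset queries, then $T$ has a path. Moreover, a path is computable from $T$ and any enumeration of a suitable one of the learner's queries.*

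(d) *If $T$ has no path, then $q_{\mathbf{ResNC}}(\mathcal L_T)>2$.*

**Proof.** Add to $T$ all sequences of length at most two. This does not change its paths. List the nodes in the order of their codes, and identify each node with its position in the list. Thus $N$ is the set of nodes. Two numbers are *comparable* if one of the corresponding nodes is a prefix of the other.

Let $\mathcal F$ be the family of finite nonempty antichains $F$ with $\operatorname{card}(F)=\min F$. (This is the size condition of the classical Schreier family.) Put
$$\mathcal A=\{N-F:F\in\mathcal F\},\qquad \mathcal L_T=\mathrm{FINITE}\cup\{N\}\cup\mathcal A.$$
For a presentation, list each finite set $F$, followed by $N-F$ if $F\in\mathcal F$ and by $N$ otherwise.

No member of $\mathcal F$ properly contains another, because enlarging a set raises its cardinality and cannot raise its minimum. Hence $\mathcal A$ is identified from text by conjecturing its first member that contains the data. FINITE and $\{N\}$ are also identifiable from text. So a learner only has to find out which of the three parts contains the target.

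*Parts* (a) *and* (b). In both cases the learner first asks an infinite query $Q$. If the reply is "yes", the target is infinite, and the query $N$ decides between $\{N\}$ and $\mathcal A$.

If the reply is negative, the learner asks an infinite query $Q'$ that is contained in every member of $\mathcal A$ consistent with this reply. The second reply is then "yes" for targets in $\mathcal A$ and negative for finite targets. It remains to choose $Q$ and $Q'$.

For (a), let $Q$ be the set of nodes of length one. Given the counterexample $x$, let $Q'$ be the set of children of $x$. An antichain that contains $x$ is disjoint from $Q'$.

For (b), let $Q$ and $Q'$ be the sets of nodes of even and of odd length on $g$. An antichain that meets $Q$ is disjoint from $Q'$. In the mode **ResNC**, the two queries serve as the first two conjectures, and later replies are ignored.

For the lower bounds, call a set *wide* if it contains an infinite antichain.

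**Claim 17.** *If $Q$ is infinite and not wide, then $T$ has a path that is computable from $T$ and any enumeration of $Q$.*

*Proof.* By Ramsey's theorem, $Q$ contains an infinite chain. This chain determines a path $g$.

Suppose that every initial segment of $g$ has an extension in $Q$ that is not on $g$. Choose such nodes $t_0,t_1,\dots$ so that $t_{k+1}$ extends the initial segment of $g$ of length $|t_k|$. They are pairwise incomparable, which contradicts the assumption that $Q$ is not wide.

So $g$ has an initial segment $s$ all of whose extensions in $Q$ lie on $g$. There are infinitely many such extensions, and enumerating them computes $g$. □

**Claim 18.** *If $Q_1,\dots,Q_k$ are wide and $D$ is finite, then some $F\in\mathcal F$ is disjoint from $D$ and meets every $Q_j$.*

*Proof.* Choose infinite antichains $A_j\subseteq Q_j$. Let $A_0$ be the set of nodes of length one, so that the case $k=0$ is covered.

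Only finitely many nodes are comparable with both of two incomparable nodes, namely their common prefixes. Hence, for any $j$ and $l$, at most one element of $A_j$ is comparable with almost all elements of $A_l$. We can therefore select $a\in A_j$, and delete all nodes comparable with $a$ from all the sets $A_l$, in such a way that each $A_l$ stays infinite.

Repeat this step, letting $j$ run cyclically through $0,\dots,k$. The selected nodes form an infinite antichain $A$ whose intersection with each $Q_j$ is infinite.

Choose $m\in A$ larger than $k$ and than every element of $D$. Put into $F$ the number $m$ and, for each $j\ge1$, an element of $A\cap Q_j$ larger than $m$. Add further elements of $A$ larger than $m$ until $F$ has $m$ elements. □

*Part* (c). Let $\mathbf M$ identify $\mathcal L_T$ with $n$ restricted subset queries. We may suppress all queries after the $n$th, whatever the input and the replies. By Claim 17, it suffices to refute the assumption that all infinite queries of $\mathbf M$ are wide.

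Reply "yes" to every finite query and "no" to every infinite query. Choose a finite input $\sigma$ on which, with these replies, $\mathbf M$ asks as many queries as possible. Let $D$ be the union of the data in $\sigma$ and the finite queries asked. By Claim 18, some $F\in\mathcal F$ avoids $D$ and meets all the infinite queries asked.

The replies on $\sigma$ are correct for $N-F$, and also for every finite set between $D$ and $N-F$. After $\sigma$, the learner asks nothing. It therefore identifies all these languages from text alone. But $N-F$ has no tell-tale among them, which contradicts Theorem 2.

*Part* (d). By Claim 17, every infinite set is now wide. Suppose that $\mathbf M$ identifies $\mathcal L_T$ with two negative replies.

On a text for $N$, the learner eventually outputs an infinite conjecture. Stop at the first one, $Q_1$, and reply "no". By Claim 18, choose $F_1\in\mathcal F$ that meets $Q_1$ and avoids the data and all earlier conjectures. The run is now consistent with $N-F_1$.

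Continue with a text for $N-F_1$. Eventually the learner outputs a conjecture that is infinite or meets $F_1$. Stop at the first one, $Q_2$, and reply "no". Let $D$ be the union of all data and all conjectures answered "yes". It is finite and disjoint from $F_1$.

If $Q_2$ meets $F_1$, put $F=F_1$. Otherwise obtain $F$ from Claim 18, applied to $Q_1$, $Q_2$ and $D$. In either case, the run is consistent with $N-F$ and with all finite sets between $D$ and $N-F$. There are no further replies, and Theorem 2 again gives a contradiction. □

We use two classical facts. The trees that have a path form a complete analytic set, which is in particular not Borel [11, Section 27.A]. And, by a theorem of Kleene, some recursive tree has a path but no hyperarithmetical path [16, Chapter 16].

**Corollary 19.**

(a) *For each $n\ge2$, the presentations with $q_{\mathbf{ResSubQ}}\le n$ form a complete analytic set. No Borel set contains all presentations with $q_{\mathbf{ResSubQ}}\le2$ and excludes all those with $q_{\mathbf{ResSubQ}}=\infty$.*

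(b) *The presentations with $q_{\mathbf{ResNC}}\le2$ do not form a Borel set.*

(c) *There is an indexed class of finite and cofinite languages that belongs to $\mathbf{SubQ}^2\mathbf{Ex}$ and has $q_{\mathbf{ResSubQ}}\le2$, but that no hyperarithmetical learner identifies with a bounded number of restricted subset queries.*

**Proof.** Lemma 6 shows by induction that $q_{\mathbf{ResSubQ}}\le n$ is an analytic property of a presentation and an index set. Indeed, analytic sets are closed under countable unions, countable intersections, Borel preimages and existential quantification over $Q$. The map $T\mapsto\mathcal L_T$ is continuous, so Theorem 16 gives the rest of (a), as well as (b). For (c), apply Theorem 16 to Kleene's tree. □

Thus no Borel dimension can even tell whether a bounded number of restricted subset queries suffices. Nor can failure be characterized by the existence of a countable obstruction with a Borel description, such as an infinite shattered tree. Failure would then be analytic as well as coanalytic, and hence Borel by Suslin's theorem [11, Theorem 14.11].

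Two is the least number of queries at which this can happen. With a single query, the three kinds of reply are equally useful, by the proof of Theorem 25 in [9].

## 7. Computable learners

### 7.1. Indexed and automatic classes

The dimensions are lower bounds for the computable learners of [9]. They need not be attained on every indexed class, even with no queries [1]. In the query modes of Theorem 10, however, the computational obstacle is far smaller than in Corollary 19(c).

A class is *automatic* if it has a presentation whose indices and elements are strings from regular sets, and whose relation $x\in L_i$ is recognized by a synchronous finite automaton. We identify strings with numbers in length-lexicographic order. First-order formulas over such a presentation can be evaluated effectively [12]. The case $n=0$ of part (b) below is due to Jain, Luo and Stephan [10].

**Theorem 20.** *Let $X$ be one of the five modes of Theorem 10, and let $n\in N$.*

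(a) *An indexed class with $\dim_X\le n$ is identified with $n$ queries by a learner computable in an arithmetical set.*

(b) *Suppose that $X\ne\mathbf{LSubQ}$ and that $\mathcal L$ is automatic. Then*
$$\mathcal L\in X^n\mathbf{Ex}\iff\mathcal L\in X^n\mathbf{Bc}\iff\dim_X(\mathcal L)\le n,$$
*and this condition is decidable from $n$ and the automata.*

**Proof.** Describe subclasses by sets of indices. Enlarging a tell-tale by finitely many elements of its language gives a tell-tale. Also, by the proof of Theorem 10, a nonempty subclass of a non-resistant class is non-resistant. So quantifiers over finite $D\subseteq L_i$ may be restricted to the sets $L_i\cap[0,m)$. In the mode **LEquQ**, the string $\rho$ may be restricted to initial segments of characteristic sequences of members.

By induction, $n$-hardness is therefore first-order expressible from $<$, the relation $x\in L_i$ and the index set. The only exception is the recursion (2). That recursion is expressible in arithmetic, by quantifying over finite initial segments of $S$.

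The learner keeps a definable class $\mathcal K$ containing the target, and a remaining budget $k\ge q_X(\mathcal K)$. In round $t$, if $k\ge1$, it looks for $i,m\le t$ such that $D=L_i\cap[0,m)$ has appeared in the text and $\mathcal K[D]$ is not $k$-resistant. If it finds them, it asks the query given by the proof of Theorem 10, and updates $\mathcal K$ and $k$. The query and the new class are again definable with numerical parameters.

The learner then conjectures a grammar for the first $L_i\in\mathcal K$, with $i\le t$, that contains the data and for which a tell-tale $L_i\cap[0,m)$ in $\mathcal K$, with $m\le t$, has appeared. If there is none, it outputs a fixed default grammar.

After the last query, the target is outside the core of $\mathcal K$. Otherwise we would have $k\ge1$, and a further query would eventually be found. The conjectures therefore converge to one correct grammar.

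For fixed $n$, only finitely many formulas are evaluated, with varying numerical parameters. An arithmetical oracle suffices for this in (a), and no oracle is needed in (b). The remaining implications in (b) follow from Theorem 10. □

### 7.2. Bounds that depend on the target

When the dimension is infinite, one can still ask how fast the number of queries must grow with the target. Proposition 54 of [9] learns every r.e. language by trying the grammars in turn, which takes exponentially many equivalence queries in the length of a grammar. The halving method of Bārzdiņš and Freivalds [4] does much better, although membership is undecidable.

Let $H(e)$ be the prefix complexity of $e$, and let $H(L)=\min\{H(e):W_e=L\}$. The weights $2^{-H(e)}$ are effectively approximable from below and sum to at most $1$ [13].

**Theorem 21.** *A computable learner identifies every r.e. language $L$ from text with at most $H(L)+1$ equivalence queries with counterexamples. Conversely, for every learner of all r.e. languages in this mode and every $k$, there is a language $L$ with $H(L)\le k+O(\log k)$ on which it can be forced to ask more than $k$ queries.*

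**Proof.** The learner keeps a finite set $P$ of positive counterexamples and a finite set $Z$ of discarded grammars. Put $G(P)=\{e\notin Z:P\subseteq W_e\}$. After $j$ negative replies, $G(P)$ will have weight at most $2^{-j}$ and will contain all grammars of the target. The next query is the r.e. set
$$Q=\{x: G(P\cup\{x\})\text{ has weight greater than }2^{-j-1}\}.$$

On the reply "yes", the learner conjectures $Q$ forever. On a counterexample $x$, it waits until $x$ appears in the text or is enumerated into $Q$. Exactly one of these happens. In the first case $x\notin Q$, and the learner adds $x$ to $P$. In the second case $x$ is outside the target. The learner then finds a finite subset of $G(P\cup\{x\})$ of weight greater than $2^{-j-1}$ and discards it. Both cases preserve the invariant, so there are at most $H(L)$ negative replies.

For the converse, let $\mathcal N$ consist of the $2^k$ supersets of $[k,\infty)$. Each has complexity $H(L)\le k+O(\log k)$. Suppose that a learner never asks more than $k$ queries on them. Let it switch to a learner for FINITE whenever it is about to ask a further query. It then identifies $\mathcal N\cup\mathrm{FINITE}$ with $k$ queries.

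The core of this class is $\mathcal N$. At each step of the recursion for $d$, choose for $L$ the least remaining member, and for $x$ a number below $k$ whose membership is not yet fixed. This gives $d(\mathcal N)\ge k+1$, contradicting Corollary 11. □

For counterexamples to conjectures, arbitrarily slow growth suffices. The proof uses the closure algorithm (see [8]).

**Theorem 22.** *Let $(L_i)$ be a recursive presentation, and let $f:N\to N$ be recursive, nondecreasing and unbounded. There is a computable learner, all of whose conjectures are tested, that identifies each $L_i$ and receives at most $f(i)$ negative replies on it.*

**Proof.** The learner keeps a level $k$, initially $0$. It conjectures the intersection of those $L_j$ that contain the data and satisfy $f(j)\le k$, using a grammar determined by the set of these $j$. If there are none, it conjectures $\emptyset$ and raises $k$ by one. It also raises $k$ by one after each negative reply.

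Once $k=f(i)$, the target $L_i$ takes part in the intersection, and $k$ is never raised again. This gives the bound. At the final level, the set of indices $j$ eventually stabilizes, and the intersection then contains $L_i$. It receives no negative reply, so it equals $L_i$. □

## 8. Conclusion

In ten of the twelve modes, the number of queries needed for a countable class is given by an explicit condition extending Angluin's. In the other two, no Borel condition gives it. The dividing line is whether a negative reply to a subset test comes with a counterexample.

We have not treated conjectures with anomalies, for which tell-tale conditions without queries appear in [3], or the counterexamples of bounded size considered in [9]. For restricted tests of conjectures, we proved non-Borelness only for two negative replies. It also remains open whether finiteness of the dimensions is decidable for automatic classes.
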